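# A SHORT PROOF THAT REGULARIZED SOLUTION PATHS ARE PIECEWISE LINEAR

Claude

*Autonomous unpublished manuscript*

We study the minimization of a piecewise quadratic loss plus $\lambda\|\beta\|_1$. Rosset and Zhu [*Ann. Statist.* **35** (2007) 1012–1030] obtained piecewise linearity of the solution in $\lambda$ by tracking the Karush–Kuhn–Tucker conditions along the path. We give a proof that rests on two elementary facts: a gradient vanishes at an interior minimum, and a nonzero polynomial has finitely many roots. It needs neither convexity nor differentiability of the loss, and no condition on the design matrix. When solutions are unique, the linear pieces join automatically. When they are not, the path may be forced to jump, and for convex losses we determine exactly when this happens.

*Key words and phrases.* Huber loss, LASSO, lower envelope, quadratic splines, solution paths.

**1. Introduction.** Fitting a regularized model means solving a whole family of optimization problems, one for each strength of the penalty. If the solutions lie on finitely many line segments, the family has an exact finite description. Our subject is the reason such a description exists.

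The problem is specified by:

- Data $(\mathbf x_i,y_i)$, $i=1,\dots,n$, with $\mathbf x_i\in\mathbb R^p$. We write $r_i(\beta)$ for the residual $y_i-\beta^\top\mathbf x_i$ in regression, or for the margin $y_i\beta^\top\mathbf x_i$ in classification. Either way, $r_i$ is affine in $\beta$.
- A continuous loss $l:\mathbb R\to[0,\infty)$ that is *piecewise quadratic*: finitely many knots $t_1<\dots<t_K$ divide the line into intervals, on each of which $l$ is a polynomial of degree at most two.

For $\lambda\ge0$, a *solution at $\lambda$* is a global minimizer $\hat\beta(\lambda)$ of

$$
(1)\qquad F_\lambda(\beta)=L(\beta)+\lambda\|\beta\|_1,\qquad L(\beta)=\sum_{i=1}^n l(r_i(\beta)).
$$

The main theorem of Rosset and Zhu [10, Theorem 2] concerns convex differentiable $l$, such as squared error, Huber's loss and the squared hinge loss. It states that the solution path is piecewise linear. In their definition, this means that for some $0=\lambda_0<\dots<\lambda_m=\infty$ and $\gamma_0,\dots,\gamma_{m-1}\in\mathbb R^p$,

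$$
(2)\qquad \hat\beta(\lambda)=\hat\beta(\lambda_k)+(\lambda-\lambda_k)\gamma_k\qquad\text{for all finite }\lambda\in[\lambda_k,\lambda_{k+1}].
$$

Their proof extends the analyses of the LASSO in [3, 8]. It follows the path through three kinds of events, inverting a Hessian after each one. The shortest earlier argument we know is that of Mairal and Yu [7], who treat the LASSO under a rank condition by interpolating between solutions with the same signs. The same device is applied to the constrained LASSO in [6], and the LASSO with an arbitrary design is handled in [2]. Piecewise linearity can also be deduced from parametric quadratic programming [1] or from the theory of piecewise polyhedral subdifferentials [9, Chapter 12], in which case the general theory does the work.

Our proof writes down finitely many candidate lines and lets the objective choose among them. Both steps use known ideas. To find the candidates we make as many constraints tight as possible. This is the basic-solution argument of linear programming, used for quadratic programs by Vavasis [13] and for sparse LASSO solutions in [12]. To choose among them we take a lower envelope, as is done for $\ell_0$ paths [4, 11]. Finite families of affine candidates for parametric quadratic programs also appear in [14, Claim 3.2], where they are obtained through polyhedral multifunctions. What we contribute is the observation that these two steps alone prove the theorem.

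We address three questions:

1. Why is the path piecewise linear? Section 2 gives the proof. It yields (2) whenever (1) defines $\hat\beta(\lambda)$ uniquely for $\lambda>0$.
2. What if solutions are not unique? The linear pieces still exist, but (2) also requires them to meet, and this can fail even for Huber's loss. Section 3 shows that, for convex $l$, (2) can be achieved whenever any continuous path of solutions exists. Every instance in which the statement of [10] is true is therefore covered.
3. Which other losses and penalties does the argument handle? We answer this briefly in Section 4.

**2. Piecewise quadratic loss with $\ell_1$ penalty.** We first state and prove the theorem, and then compare the proof with its predecessors.

2.1. *Main result.*

THEOREM 1. *Let $l$ be nonnegative, continuous and piecewise quadratic. For any data, there are $0=\lambda_0<\dots<\lambda_m=\infty$ and affine maps $b_0,\dots,b_{m-1}:\mathbb R\to\mathbb R^p$ such that $b_k(\lambda)$ is a solution at every finite $\lambda\in[\lambda_k,\lambda_{k+1}]$. In particular, if the solution is unique at each $\lambda>0$, then* (2) *holds with $\hat\beta(0)=b_0(0)$.*

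PROOF. The *pattern* of $\beta$ is the list of signs ($-$, $0$ or $+$) of all the numbers $\beta_j$ and $r_i(\beta)-t_\nu$. The points sharing a pattern form a *cell*, and there are finitely many cells. The zeros of the pattern define an affine subspace, in which the cell is open. Write this subspace as $\{c+Vz\}$, where $V$ has independent columns. On the cell, $L$ is quadratic and $\|\beta\|_1$ is linear, so

$$
(3)\qquad F_\lambda(c+Vz)=\tfrac12z^\top Hz+(u+\lambda v)^\top z+\text{terms free of }z,
$$

where the symmetric matrix $H$ and the vectors $u,v$ do not depend on $\lambda$. To each cell with invertible $H$ we attach the *candidate*

$$
(4)\qquad b(\lambda)=c-VH^{-1}(u+\lambda v),\qquad\lambda\in\mathbb R.
$$

A cell consisting of a single point $c$ gives the candidate $b(\lambda)\equiv c$.

*Step 1: At each $\lambda>0$, some candidate is a solution.* Solutions exist because $F_\lambda$ is continuous and $F_\lambda(\beta)\ge\lambda\|\beta\|_1$. Choose a solution $\beta$ whose pattern has the most zeros. If its cell is a point, we are done. Otherwise write $\beta=c+Vz$. The cell is open in its subspace, so the gradient of (3) vanishes:

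$$
Hz+u+\lambda v=0 .
$$

Suppose $Hd=0$ for some $d\ne0$. Then the quadratic in (3) is constant on the line $z+sd$, $s\in\mathbb R$, so $\beta+sVd$ is a solution as long as it stays in the cell. It cannot stay there for all $s$, because some coordinate changes sign. At a point where it first leaves the cell it is still a solution, by continuity, and its pattern has kept all its zeros and gained another. This contradicts the choice of $\beta$. Hence $H$ is invertible and $\beta=b(\lambda)$.

*Step 2: The best candidate changes finitely often.* For each candidate $b$, the function $\lambda\mapsto F_\lambda(b(\lambda))$ is piecewise quadratic by (1), since $b$ is affine. Cut $(0,\infty)$ at the knots of these finitely many functions. In each resulting interval, cut again at the roots of every pairwise difference that is not identically zero there. This leaves finitely many open intervals $(\lambda_k,\lambda_{k+1})$, on each of which the ranking of the candidates is fixed.

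Let $b_k$ be a candidate with the smallest value on $(\lambda_k,\lambda_{k+1})$. By Step 1,

$$
F_\lambda(b_k(\lambda))\le F_\lambda(\beta)\qquad\text{for all }\beta\in\mathbb R^p\text{ and }\lambda\in(\lambda_k,\lambda_{k+1}).
$$

Both sides are continuous in $\lambda$, so the inequality also holds at the finite endpoints. $\square$

2.2. *Comparison with earlier proofs.* The proofs in [2, 6, 7, 10] propose a segment and then certify that it is optimal. This takes a necessary and sufficient optimality condition, and hence convexity together with multipliers or subgradients. Here no certificate is needed, because the best member of a list that contains a solution is itself a solution. We do not even check that a candidate lies in its own cell, since Step 2 evaluates the true objective.

A complete path-following proof must also show that each Hessian is invertible, that simultaneous events can be resolved, and that events do not accumulate. The proof in [10] leaves these points implicit. Already for the LASSO, ties can defeat the usual direction rule, and a poor choice of directions can produce infinitely many kinks [2]. In our proof invertibility is a conclusion of Step 1, and there are no events. The interpolation argument of [7] also avoids events, but it uses the subgradient conditions in both directions, along with a uniqueness lemma resting on the rank assumption.

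The direction formula of [10] is contained in (4). If no $r_i$ equals a knot on the cell, we may take $z=\beta_{\mathcal A}$, where $\mathcal A=\{j:\beta_j\neq0\}$. The slope of the candidate is then zero outside $\mathcal A$, and

$$
\gamma_{\mathcal A}=-(\nabla^2L)_{\mathcal A\mathcal A}^{-1}\operatorname{sgn}(\beta_{\mathcal A}),
$$

which is equation (14) of [10].

**3. Continuity when solutions are not unique.** In this section $l$ is convex, as in [10]. The solutions at each $\lambda$ then form a convex set, so the whole segment from $b_{k-1}(\lambda_k)$ to $b_k(\lambda_k)$ is optimal at $\lambda_k$. Adding these segments to the pieces in Theorem 1 always gives a connected polygonal curve of optimal pairs $(\lambda,\beta)$. It remains to decide when such a curve can be chosen as the graph of a function of $\lambda$.

3.1. *A jump in the Huberized LASSO.* Take $n=p=1$, $x_1=1$ and $y_1=2$. Let $l$ be Huber's loss, with $l(r)=r^2$ for $|r|\le1$ and $l(r)=2|r|-1$ otherwise. Then

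$$
F_\lambda(\beta)=
\begin{cases}
3-2\beta+\lambda|\beta|, & \beta\le1,\\
(2-\beta)^2+\lambda\beta, & 1\le\beta\le3.
\end{cases}
$$

By convexity, the only solution for $\lambda<2$ is $2-\lambda/2$, and the only solution for $\lambda>2$ is $0$. At $\lambda=2$ every point of $[0,1]$ is a solution. Thus every path jumps from $1$ to $0$, and (2) fails for a loss covered by [10, Theorem 2]. The Hessian inverted in that proof is zero on $(0,1)$.

3.2. *An exact criterion.* In the example, the solutions at $\lambda=2$ have different norms. This is the only obstruction.

PROPOSITION 2. *If the loss in Theorem 1 is convex, the following are equivalent:*

(i) *Some choice of solutions satisfies* (2).

(ii) *Some choice of solutions is continuous on $(0,\infty)$.*

(iii) *At each $\lambda>0$, all solutions have the same $\ell_1$ norm.*

PROOF. Clearly (i) implies (ii).

Assume (ii), with continuous path $\hat\beta$, and let $\alpha$ be any solution at $\mu>0$. Adding the inequalities $F_\mu(\alpha)\le F_\mu(\hat\beta(\lambda))$ and $F_\lambda(\hat\beta(\lambda))\le F_\lambda(\alpha)$ gives

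$$
(\lambda-\mu)\bigl(\|\hat\beta(\lambda)\|_1-\|\alpha\|_1\bigr)\le0 .
$$

Letting $\lambda\to\mu$ from each side shows that $\|\alpha\|_1=\|\hat\beta(\mu)\|_1$. This proves (iii).

Assume (iii), and fix a breakpoint $\mu=\lambda_k$ from Theorem 1, with $0<k<m$. Let $S$ be the segment from $b_{k-1}(\mu)$ to $b_k(\mu)$, and let $\bar\alpha$ be its midpoint. We bend both pieces so that they end at $\bar\alpha$. Let $b$ be either piece, and put $\alpha=b(\mu)$.

The function $F_\mu$ is constant on $S$, so each of its convex summands is affine on $S$. Let $\varphi(\beta)$ be one of the terms $l(r_i(\beta))$ or $|\beta_j|$. We claim that for all small $h\in\mathbb R^p$,

$$
(5)\qquad \varphi(\bar\alpha+h)-\varphi(\bar\alpha)\le\varphi(\alpha+h)-\varphi(\alpha).
$$

Write $\varphi(\beta)=g(a^\top\beta)$ with $g$ convex on $\mathbb R$. If $a^\top\alpha=a^\top\bar\alpha$, the two sides are equal. Otherwise $g$ is affine, with slope $\sigma$ say, on an interval that contains $a^\top\alpha$ and has $a^\top\bar\alpha$ in its interior. The left side then equals $\sigma a^\top h$ for small $h$, and the right side is at least $\sigma a^\top h$ by convexity. This proves (5).

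By (iii), $\alpha$ and $\bar\alpha$ have the same norm and hence the same loss. So $F_\lambda(\bar\alpha)=F_\lambda(\alpha)$ for every $\lambda\ge0$. Summing (5), with weight $\lambda$ on the penalty terms, gives

$$
F_\lambda(\bar\alpha+h)\le F_\lambda(\alpha+h).
$$

Take $h=b(\lambda)-\alpha$. It follows that, for a small $\delta>0$, the point $b(\lambda)+\bar\alpha-\alpha$ is a solution whenever $\lambda$ lies in the interval of $b$ and $|\lambda-\mu|\le\delta$. By convexity, so is

$$
b(\lambda)+\Bigl(1-\frac{|\lambda-\mu|}{\delta}\Bigr)(\bar\alpha-\alpha).
$$

On the relevant side of $\mu$ this expression is affine in $\lambda$. It equals $\bar\alpha$ at $\mu$ and rejoins $b$ at distance $\delta$. Make this replacement on both sides of every breakpoint, with $\delta$ less than half the length of every interval. The resulting path is continuous and has finitely many affine pieces, which proves (i). $\square$

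Condition (iii) holds for all data if $l$ has no linear piece of nonzero slope. Indeed, each $l(r_i(\beta))$ is affine on a segment of solutions, and for such $l$ it must then be constant there. The loss is therefore constant on the segment, and for $\lambda>0$ so is the norm. Thus (2) can be achieved for the squared hinge loss and for the LASSO with any design. For the LASSO this recovers the existence part of [2, Theorem 10].

**4. Other losses and penalties.** If $l$ is piecewise linear, as the hinge and quantile losses are, then $H=0$ on every cell. Only single-point cells supply candidates, so Theorem 1 gives a piecewise constant path. This is the piecewise constancy stated without proof in [10, Proposition 3].

More generally, consider $L+\lambda J$ with $L$ and $J$ continuous and nonnegative. Suppose that the signs of finitely many affine functions define cells on which $L$ is quadratic and $J$ is affine, and add the coordinates $\beta_j$ to these functions. The proof of Theorem 1 applies as soon as solutions exist for $\lambda>0$. In Step 2 one notes that the pattern of $b(\lambda)$ changes only finitely often, so $F_\lambda(b(\lambda))$ is again piecewise quadratic.

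Existence is immediate when $J$ is a norm, such as $\ell_\infty$. For an unpenalized intercept or a discrete total variation penalty, it follows from the Frank–Wolfe theorem [5]: a quadratic polynomial that is bounded below on a nonempty closed polyhedron attains its infimum there. One applies this to the closure of each cell.

**5. Conclusion.** Piecewise linearity has two causes. A solution with as many zeros in its pattern as possible is given by one of finitely many nonsingular linear systems, and the resulting candidates can change rank only finitely often. Convexity enters only afterward, to join the pieces when solutions are not unique.

The proof is not an efficient algorithm, since the list of candidates can be exponentially long. For computation, the path-following methods of [2, 3, 10] remain the natural tools. The example in Section 3.1 shows that for Huber's loss such a method must also allow steps along which $\lambda$ stays fixed.
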